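# Universality of Deep Random Feature Models on Correlated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that an $L$-layer deep random feature model is equivalent to a deep linear Gaussian model on deterministic data that may be far from orthogonal. The theorem of Bosch, Panahi and Hassibi requires the $n\times n$ correlation matrix of the data to have operator norm $\kappa=O(1)$ and off-diagonal entries of order $n^{-1/2}$, up to logarithms. We remove the condition on the entries and allow any input dimension. For ridge-type regularization and general convex losses, the training error is universal for $\kappa$ almost as large as $n$. For separable regularizers, such as the elastic net, and Lipschitz losses, it is universal for $\kappa$ almost as large as $\sqrt n$. Counterexamples show that both exponents are optimal. The equivalent model has noise that is correlated across samples, with a covariance given by an explicit recursion. We also prove universality of the generalization error without any model for the labels.

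## 1 Introduction

Much of what is known about overparameterized learning comes from models that can be reduced to Gaussian ones. A leading example is the random feature (RF) model [18]. Its deep version (DRF) is a fully connected network with random hidden layers and a trained output layer. Bosch, Panahi and Hassibi [4, Theorem 3] showed that each nonlinear layer can be replaced by a linear layer plus white Gaussian noise, at a cost of $\mathrm{polylog}\,n/\sqrt n$ in the training error. Their data must be *regular*: the input dimension $d$ is proportional to $n$, the Gram matrix has bounded norm, and all pairs of points are almost orthogonal. This excludes clusters, repeated points, strongly anisotropic inputs, and every dataset with $n\gg d$.

In this paper we determine how much correlation the equivalence tolerates. The answer depends on a single number, the operator norm $\kappa\in[1,n]$ of the correlation matrix of the data. Up to factors barely larger than polylogarithmic, the threshold is $\kappa\approx n$ for ridge-type regularizers and $\kappa\approx\sqrt n$ for general separable ones. The first range contains isotropic data with $n=d^k$, for every $k$.

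The analysis has two steps. First, we compute the covariance of a neuron in a deep layer. The linear part of the activation passes on the finite-width fluctuations of the previous layers, while the nonlinear part sees only the infinite-width kernel. Second, we replace the neurons by Gaussian ones, one at a time. On correlated data, the projection of a neuron on the residual vector need not be approximately Gaussian. We show that for ridge-type regularizers only its second moment matters, and that this moment stays bounded as $\kappa$ grows.

## 2 Related Works

For one hidden layer and Gaussian inputs with $n\sim d$, universality of empirical risk minimization was proved in [12, 16]. Beyond this scaling, one-layer ridge regression is treated in [7, 13]. Wen et al. [23] show that for $n\sim d^2$ and non-quadratic losses, the features cannot in general be replaced by Gaussian vectors that are independent across samples. Our result is consistent with theirs, because we fix the inputs and labels and use only the randomness of the weights.

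For deterministic data and one layer, the ridge test error is computed in [15] and local laws are proved in [11], both under bounded operator norms. Nearly orthogonal data and widths much larger than $n$ are considered in [22].

For deep models, the spectrum of the kernel is obtained in [10] for nearly orthogonal data. The ridge test error is obtained in [19, 20] for concentrated inputs with bounded feature covariances, and [19] conjectures an extension to convex losses. The closest result to ours is [4]. We are not aware of an earlier equivalence theorem for deep models and general convex losses in which $\kappa$ grows polynomially.

We use several ideas from earlier work.

- Lindeberg replacement over neurons, with the upper Gaussian layers acting as a dictionary, is from [4].
- Quadratic leave-one-out expansions follow [8, 12], and obtaining the test error by perturbing the objective follows [12].
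- The kernel recursion is that of [6], and relative spectral approximation by matrix concentration appears in [2].
- Our smoothness condition on the loss is Bach's generalized self-concordance [3].
- Lemma 3 is a second-order Poincaré inequality in the sense of [5], proved by the martingale embedding method of [9].
- Our first counterexample rests on the mixture effect of random biases studied in [1].

### 2.1 Paper Outline

Section 3 gives the model and the assumptions. Section 4 defines the Gaussian model and states the universality theorems, with proof sketches. Section 5 shows that the thresholds are sharp. Complete proofs are in the appendices.

## 3 Setup and Assumptions

### 3.1 Random Feature Model and Preliminaries

Let $X=[x_1\cdots x_n]\in\mathbb R^{d\times n}$ and the labels $y_1,\dots,y_n$ be deterministic. Put $p_0=d$ and $p=p_L$. The deep random features are
$$X^{(0)}=X,\qquad X^{(l)}=\sigma\big(W^{(l)}X^{(l-1)}\big),\quad l=1,\dots,L,$$
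where the matrices $W^{(l)}\in\mathbb R^{p_l\times p_{l-1}}$ are independent with i.i.d. $\mathcal N(0,1/p_{l-1})$ entries. Write $\ell_i=\ell(\cdot,y_i)$. For a feature matrix $Z=[z_1\cdots z_n]\in\mathbb R^{p\times n}$, the training error is
$$\mathcal E_{train}(Z)=\frac1n\min_{\theta\in\mathbb R^p}\Big\{\sum_{i=1}^n\ell_i\Big(\frac{z_i^T\theta}{\sqrt p}\Big)+R(\theta)\Big\}.\tag{1}$$
This is the normalization used in the proofs of [4], after rescaling $\theta$ by $\sqrt p$ and $R$ by $n$.

We measure the correlation of the data by
$$\kappa=\|K\|,\qquad K_{ij}=\frac{x_i^Tx_j}{\|x_i\|\,\|x_j\|}.$$
Since $(\kappa/n)^2\le n^{-2}\sum_{i,j}K_{ij}^2\le\kappa/n$, the ratio $\kappa/n$ is small exactly when the mean squared correlation is small.

Matrix norms are operator norms, $\circ$ is the entrywise product, and scalar functions act on matrices entrywise.

### 3.2 Necessary Assumptions

Fix constants $\mu,M>0$.

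**Definition 1.** A function $f:\mathbb R\to[0,\infty)$ is *admissible* if it is $C^3$, $0\le f''\le M$ and $|f'''|\le Mf''$.

The square, logistic and log-cosh losses are admissible. So is every nonnegative strongly convex function with bounded second and third derivatives. Nonsmooth functions are treated in Corollary 2.

- **A1** $R(\theta)=R_0(\theta)+\sum_jr_j(\theta_j)$. Each $r_j$ is admissible, with $r_j(0)\le M$. The function $R_0$ is even in each coordinate, $R_0(0)=0$, $\mu I\preceq\nabla^2R_0\preceq MI$, and $\nabla^2R_0$ is $(M/\sqrt n)$-Lipschitz.
- **A2** Each $\ell_i$ is admissible, and $\sum_i\ell_i(0)\le Mn$.
- **A3** $\sigma$ is odd, nonzero and $C^2$, with $\sigma'$ and $\sigma''$ bounded.
- **A4** $L$ is fixed and $n/M\le p_l\le Mn$ for $l\ge1$. The dimension $d$ is arbitrary.
- **A5** $\big|\|x_i\|^2/d-1\big|\le(\log n)^M/\sqrt n$ for all $i$.

Throughout, $n$ is sufficiently large. The constants $c,C$ and the exponents in $\mathrm{polylog}\,n$ depend only on $L,\sigma,\mu,M$. An event holds *with high probability* (w.h.p.) if its probability is at least $1-Ce^{-c\log^2n}$.

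**Remark 1.** A5 is the only part of regularity that we keep, and it holds once the inputs are normalized. Our conditions on the objective and those of [4] are not nested. We require $\ell_i$ to be admissible and $R_0$ to be even; evenness prevents a single neuron from carrying a weight of order $\sqrt n$. On the other hand, [4] does not allow a fixed non-quadratic $r_j$, whose third derivative is too large by a factor $\sqrt n$.

## 4 Universality

Let $g\sim\mathcal N(0,1)$ and let $h_k$ be the orthonormal Hermite polynomials. Put $\alpha_0=1$ and
$$\alpha_l^2=\mathbb E\,\sigma(\alpha_{l-1}g)^2,\qquad\rho_l=\mathbb E\,\sigma'(\alpha_{l-1}g),\qquad\sigma(\alpha_{l-1}g)=\sum_{k\text{ odd}}c_{l,k}h_k(g).$$
Then $c_{l,1}=\alpha_{l-1}\rho_l$. Define
$$\Phi_l(t)=\alpha_l^{-2}\sum_{k\ge1}c_{l,k}^2t^k,\qquad\Psi_l(t)=\sum_{k\ge3}c_{l,k}^2t^k,$$
and the deterministic $n\times n$ matrices
$$K_0=K,\qquad K_l=\Phi_l(K_{l-1}),\qquad N_l=\Psi_l(K_{l-1}).$$
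The *deep Gaussian model* is
$$\Gamma^{(0)}=X,\qquad\Gamma^{(l)}=\rho_lW^{(l)}\Gamma^{(l-1)}+\Xi^{(l)},\tag{2}$$
where the rows of $\Xi^{(l)}$ are i.i.d. $\mathcal N(0,N_l)$ and independent of everything else. The model of [4], which we denote by $\Gamma_{white}$, keeps only the diagonal $\Psi_l(1)I$ of $N_l$.

### 4.1 The Covariance of a Single Layer

Let $\hat K_l=X^{(l)T}X^{(l)}/p_l$, and let $S_l$ be the covariance of a row of $X^{(l)}$ given $X^{(l-1)}$. A Gaussian layer with the same input has row covariance
$$S_l'=\rho_l^2\hat K_{l-1}+N_l.$$

**Theorem 1.** *Assume A3–A5 and $\kappa\le n/\mathrm{polylog}\,n$. With high probability, for all $l\le L$ and $v\in\mathbb R^n$,*
$$|v^T(S_l-S_l')v|\le\sqrt{\kappa/n}\;\mathrm{polylog}\,n\cdot v^T(S_l+I)v.$$

#### 4.1.1 Proof Sketch

We expand $\Psi_l$ of the empirical correlation matrix to first order. The remainder is small because $\Psi_l$ vanishes to third order at zero. The first-order term is a sum of independent matrices. A weighted Cauchy–Schwarz inequality over Hermite degrees bounds its variance by $\kappa/n$ times the kernel itself. We then iterate through the layers. The proof is in Appendix B.

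### 4.2 Multiple Layers

We distinguish three cases, each with its own rate $\Delta$. The zero function counts as quadratic.

| Case | Condition | Rate $\Delta$ |
|---|---|---|
| I | all $r_j$ and all $\ell_i$ are quadratic | $\sqrt{\kappa/n}\;\mathrm{polylog}\,n$ |
| II | all $r_j$ are quadratic | $\min\Big\{\dfrac{\kappa\,\mathrm{polylog}\,n}{\sqrt n},\ \dfrac{\log\log n}{\log(n/\kappa)}\Big\}$ |
| III | all $\ell_i$ are $M$-Lipschitz | $\dfrac{\kappa\,\mathrm{polylog}\,n}{\sqrt n}$ |

The following is our main result.

**Theorem 2.** *Assume A1–A5 and one of the cases I–III. For every $\psi:\mathbb R\to\mathbb R$ with $|\psi'|,|\psi''|\le1$,*
$$\big|\mathbb E\,\psi(\mathcal E_{train}(X^{(L)}))-\mathbb E\,\psi(\mathcal E_{train}(\Gamma^{(L)}))\big|\le C\Delta.\tag{3}$$

In case II the bound tends to zero whenever $n/\kappa$ grows faster than every power of $\log n$.

**Corollary 1.** *Inequality (3) holds for $\Gamma_{white}^{(L)}$ with right-hand side $C(\Delta+\|K^{\circ3}-I\|)$.*

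For regular data, $\kappa=O(1)$ and $\|K^{\circ3}-I\|\le n\max_{i\ne j}|K_{ij}|^3\le\mathrm{polylog}\,n/\sqrt n$. Corollary 1 then gives the rate of [4] in all three cases. For general data the off-diagonal entries of $N_l$ matter. For instance, white noise separates two copies of the same input, which the network cannot do.

**Corollary 2.** *In A1 and A2, replace "admissible" by "nonnegative, convex and $M$-Lipschitz". The left side of (3) tends to zero if $\sqrt n/\kappa$ grows faster than every power of $\log n$. If all $r_j=0$, it suffices that $n/\kappa$ does so.*

This covers the hinge and absolute losses with ridge or elastic net regularization.

#### 4.2.1 Proof Sketch

We replace the layers from the last to the first, one neuron $\phi\in\mathbb R^n$ at a time. Let $v$ be the vector of loss derivatives at the optimum without this neuron. Inserting the neuron changes the optimal value by approximately a function of the scalar $t=v^T\phi/\sqrt p$.

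Three facts complete the comparison. First, $\mathbb Et^2=O(1)$, although the covariance of $\phi$ may have norm of order $\kappa$. Second, the approximation stays valid for $\kappa\gg\sqrt n$; to show this we truncate the Hermite expansion of $\phi$ everywhere except in $t$. Third, the function of $t$ is quadratic, unless the neuron is in the last layer and $r_j$ is not quadratic. Only then do we need a central limit theorem for $t$, and this is where $\kappa\ll\sqrt n$ enters. The proof is in Appendix C.

### 4.3 Generalization Error

Take $2n$ labelled points, and define $\kappa$, $\Delta$ and both feature models on all of them. From each pair $(i,n+i)$, an independent fair coin assigns one point to the training set and the other to the test set. Let $\mathcal E_{gen}$ be the average test loss of the minimizer of (1).

**Theorem 3.** *Assume that the $2n$ points satisfy the hypotheses of Theorem 2, with $\kappa\le n/\mathrm{polylog}\,n$ and $\Delta\le1$. Then*
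$$\big|\mathbb E\,\mathcal E_{gen}(X^{(L)})-\mathbb E\,\mathcal E_{gen}(\Gamma^{(L)})\big|\le\mathrm{polylog}\,n\cdot\begin{cases}\sqrt\Delta&\text{if all }\ell_i\text{ are }\mu\text{-strongly convex},\\ \sqrt{\kappa\Delta}&\text{if all }\ell_i\text{ are }M\text{-Lipschitz}.\end{cases}$$

For i.i.d. data, $\mathbb E\,\mathcal E_{gen}$ is the expected loss on a fresh sample. This gives a statement with no concentration assumption on the inputs.

**Corollary 3.** *Assume A3 and A4. Let $(x_i,y_i)$ be i.i.d. from any distribution with $\|x\|^2=d\le n^M$ and $|y|\le M$. Suppose that $d_*=d/\|\mathbb Exx^T\|$ is at least $\mathrm{polylog}\,n$. For the square loss and $R(\theta)=\mu\|\theta\|^2/2$, the expected generalization errors of the two models differ by at most $(1/d_*+1/n)^{1/4}\,\mathrm{polylog}\,n$.*

## 5 Sharpness of the Thresholds

**Theorem 4.** *Let $L=1$, $p=d=n$, $\sigma=\tanh$ and $a\in(0,1)$. In each of the following settings there are problems satisfying A1–A5 for which*
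$$\liminf_{n\to\infty}\big(\mathbb E\,\mathcal E_{train}(X^{(1)})-\mathbb E\,\mathcal E_{train}(\Gamma^{(1)})\big)>0:$$

1. *case I, with $\kappa\le an+1$;*
2. *case III, with $\kappa\le a\sqrt n+1$.*

In both examples the two feature matrices have exactly the same first and second moments. Since case I is contained in case II, the exponent of the threshold is optimal in all three cases. The proof is in Appendix E.

## 6 Conclusion

Near-orthogonality of the data is not needed for the Gaussian equivalence of deep random features. With noise correlated according to the infinite-width kernel, the training error is universal up to $\kappa\approx n$ for ridge-type regularizers and up to $\kappa\approx\sqrt n$ for separable ones, and in general no further. We do not claim that the rates, or the ranges in Theorem 3 for non-quadratic losses, are optimal. As in [4], the activation is odd, and removing this restriction remains open.

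## A Technical Lemmas

Put $\delta=\sqrt{\kappa/n}$. In Appendices A–D we assume
$$\delta\le(\log n)^{-C_0}$$
for a large constant $C_0$, chosen after the other constants in the proofs. This loses nothing in Theorem 2: otherwise $\Delta\ge c$, while $0\le\mathcal E_{train}\le C$ always.

We write $U\prec V$ if $|U|\le V\,\mathrm{polylog}\,n$ w.h.p. Such bounds survive union bounds over polynomially many events. Every variable whose expectation we take has second moment at most $n^C$. Exceptional events therefore contribute $O(n^{-10})$ to expectations, and we omit these terms.

We use the following standard facts.

**(F1)** (Schur) Entrywise products of positive semidefinite matrices are positive semidefinite. If $A$ is symmetric and $B\succeq0$, then $\|A\circ B\|\le\|A\|\max_iB_{ii}$. In particular, $\|\Sigma^{\circ k}\|\le\|\Sigma\|$ for a correlation matrix $\Sigma$ and $k\ge1$. Hence $\|K_l\|\le\kappa$ and $\|N_l\|\le C\kappa$.

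**(F2)** (Matrix Bernstein [21]) Let $Y_j$ be independent symmetric $k\times k$ matrices with $\|Y_j\|\le b$ and $\|\sum\mathbb EY_j^2\|\le b'$. Then
$$\Pr\Big(\Big\|\sum(Y_j-\mathbb EY_j)\Big\|\ge u\Big)\le2k\,e^{-c\min(u^2/b',\,u/b)}.$$

**(F3)** For functions of a standard Gaussian vector and $k\ge2$, we have $\|f-\mathbb Ef\|_{L^k}\le C\sqrt k\,\|\nabla f\|_{L^k}$ [17]. A polynomial $P$ of degree at most $m$ satisfies $\|P\|_{L^k}\le k^{m/2}\|P\|_{L^2}$ [14]. Taking $k=\log^2n$ in Markov's inequality turns these into high probability bounds.

**(F4)** A nonnegative function $f$ with $M$-Lipschitz gradient satisfies $\|\nabla f\|^2\le2Mf$.

Call a centered random vector in $\mathbb R^n$ *tame* if it is a $(\sqrt\kappa\,\mathrm{polylog}\,n)$-Lipschitz function of a standard Gaussian vector, with each coordinate $C$-Lipschitz.

**Lemma 1.**

*(a) Let $\phi$ be tame with covariance $\Sigma$. Then $\|\Sigma\|\prec\kappa$, and $\|\phi\|\le C\sqrt n$ w.h.p. For fixed $b\in\mathbb R^n$ and $0\preceq Q\preceq CI$,*
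$$|b^T\phi|\prec\sqrt\kappa\,\|b\|,\qquad|\phi^TQ\phi-\operatorname{tr}Q\Sigma|\prec n\delta.$$

*(b) Let $Z$ have $k$ independent tame rows, with $cn\le k\le Cn$. Put $\hat\Sigma=Z^TZ/k$ and $\bar\Sigma=\mathbb E\hat\Sigma$. Then $\max_{i,j}|\hat\Sigma_{ij}-\bar\Sigma_{ij}|\prec n^{-1/2}$, and w.h.p.*
$$\hat\Sigma\preceq2\bar\Sigma+(\log^2n)I,\qquad\bar\Sigma\preceq2\hat\Sigma+(\log^2n)I.$$

*Proof.* For (a), apply (F3) to $b^T\phi$ and $\|Q^{1/2}\phi\|$, and use $\operatorname{tr}\Sigma\le Cn$.

The entrywise bound in (b) is the scalar Bernstein inequality for subexponential variables. For the other bounds, let $\phi_j$ be the rows and put
$$U=(\bar\Sigma+(\log^2n)I)^{-1/2},\qquad Y_j=k^{-1}\mathbf 1\{\|\phi_j\|\le C\sqrt n\}\,U\phi_j\phi_j^TU.$$
Then (F2) applies with $b=b'=C/\log^2n$. It gives $\|U(\hat\Sigma-\bar\Sigma)U\|\le1/2$ w.h.p. ∎

Call a layer *good* if its Gram matrix, divided by its width, has diagonal entries at most $C$ and norm at most $\kappa\,\mathrm{polylog}\,n$. The input is good by A5. Given a good layer, the rows of the next layer are independent and tame, whether they are nonlinear or Gaussian. (Nonlinear rows are centered because $\sigma$ is odd.) By Lemma 1 and induction, all layers of all the models below are good w.h.p.

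For a matrix $A=Z/\sqrt p$, let $\theta$ be the minimizer in (1), and let $v_i=\ell_i'((A^T\theta)_i)$.

**Lemma 2.** *For every $A$, we have $\|\theta\|,\|v\|,\|Av\|\le C\sqrt n$. If $(\theta',v')$ corresponds to $A'=A-q\xi^T$, then*
$$\|v-v'\|\le C\big(\|q\|\,|\xi^Tv|+\|\xi\|\,|q^T\theta|\big).$$

*Proof.* The objective is at most $Cn$ at zero, all its terms are nonnegative, and $R_0(\theta)\ge\mu\|\theta\|^2/2$. The first claim follows from (F4) and the optimality condition $Av=-\nabla R(\theta)$.

Strong convexity of $R$ and $0\le\ell_i''\le M$ give
$$\mu\|\theta-\theta'\|^2\le-(\theta-\theta')^T(Av-A'v'),\qquad M^{-1}\|v-v'\|^2\le(v-v')^T(A^T\theta-A'^T\theta').$$
The right sides add up to $-(\theta-\theta')^Tq\,(\xi^Tv)+(v-v')^T\xi\,(q^T\theta)$. Cauchy–Schwarz gives the second claim. ∎

**Lemma 3.** *Let $w$ be standard Gaussian and let $f$ be $C^2$ with $\|\nabla^2f\|\le b$ everywhere. Then $f(w)$ can be coupled, within $L^2$ distance $\sqrt2\,b$, to a Gaussian variable with the same mean and variance.*

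*Proof.* For a Brownian motion $B$, Itô's formula gives
$$f(B_1)-\mathbb Ef=\int_0^1u_s(B_s)^T\,dB_s,\qquad u_s(y)=\mathbb E\nabla f(y+B_{1-s}).$$
The map $u_s$ is $b$-Lipschitz. Let $e_s$ be the unit vector in the direction of $u_s(B_s)$, or a fixed unit vector if $u_s(B_s)=0$. By Lévy's characterization,
$$G=\int_0^1\big(\mathbb E\|u_s(B_s)\|\big)\,e_s^T\,dB_s$$
is Gaussian. By the Itô isometry and the Gaussian Poincaré inequality,
$$\mathbb E(f(B_1)-\mathbb Ef-G)^2=\int_0^1\operatorname{Var}\|u_s(B_s)\|\,ds\le b^2/2.$$
The standard deviations of $f$ and $G$ therefore differ by at most $b/\sqrt2$. Rescaling $G$ finishes the proof. ∎

## B Proof of Theorem 1

For positive semidefinite matrices, write $S\approx S'$ if $|v^T(S-S')v|\le\varepsilon\,v^T(S+I)v$ for all $v$, with $\varepsilon\prec\delta$. Since $\delta$ is small, this relation is symmetric and transitive. It is preserved by adding the same positive semidefinite matrix to both sides. It holds whenever
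$$\big|\|S^{1/2}v\|-\|S'^{1/2}v\|\big|\le\varepsilon\|v\|\quad\text{for all }v,\qquad\varepsilon\prec\delta.\tag{4}$$

Let $\mathcal P$ be the class of series $f(t)=\sum_{k\ge3}f_kt^k$ with $f_k\ge0$ and $\sum k^2f_k<\infty$. Because $\sigma''$ is bounded, $\Psi_l\in\mathcal P$. Also $f\circ\Phi_l\in\mathcal P$ for every $f\in\mathcal P$, since $\Phi_l(0)=0$, $\Phi_l(1)=1$ and $\Phi_l''(1)<\infty$. Constants in this appendix may depend on $f$; only finitely many $f$ are used.

### B.1 Two Approximation Lemmas

**Lemma 4.** *Let $a_i,b_i$, $i\le n$, be unit vectors in a Hilbert space, with Gram matrices $A,B$. If $\|A\|,\|B\|\prec\kappa$ and $\max_i\|a_i-b_i\|\prec n^{-1/2}$, then $f(A)\approx f(B)$ for every $f\in\mathcal P$.*

*Proof.* Write
$$a_i^{\otimes k}-b_i^{\otimes k}=\sum_{j=0}^{k-1}a_i^{\otimes j}\otimes(a_i-b_i)\otimes b_i^{\otimes(k-1-j)}.$$
Let $E$ be the Gram matrix of the vectors $a_i-b_i$. The $j$th summands have Gram matrix $A^{\circ j}\circ E\circ B^{\circ(k-1-j)}$. Since $k\ge2$, (F1) bounds its norm by $\varepsilon^2:=\max(\|A\|,\|B\|)\max_iE_{ii}\prec\delta^2$. Therefore
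$$\sum_kf_k\Big\|\sum_iv_i(a_i^{\otimes k}-b_i^{\otimes k})\Big\|^2\le\varepsilon^2\|v\|^2\sum_kk^2f_k.$$
As $v^Tf(A)v=\sum_kf_k\|\sum_iv_ia_i^{\otimes k}\|^2$, and likewise for $B$, this gives (4). ∎

**Lemma 5.** *Let $\phi_1,\dots,\phi_{p_l}$ be i.i.d. and tame, with covariance $\Sigma$ having unit diagonal. Put $\hat\Sigma=p_l^{-1}\sum_j\phi_j\phi_j^T$ and $\tilde\Sigma_{ij}=\hat\Sigma_{ij}/(\hat\Sigma_{ii}\hat\Sigma_{jj})^{1/2}$. Then $f(\tilde\Sigma)\approx f(\Sigma)$ for every $f\in\mathcal P$.*

*Proof.* Let $E=\hat\Sigma-\Sigma$ and let $D$ be its diagonal part. The entries of $E$ are bounded by some $\varepsilon\prec n^{-1/2}$, so
$$\tilde\Sigma_{ij}-\Sigma_{ij}=E_{ij}-\tfrac12\Sigma_{ij}(E_{ii}+E_{jj})+O(\varepsilon^2).$$
On $[-1,1]$ we have $|f'(t)|+|f''(t)|\le C|t|$. Taylor's formula gives
$$f(\tilde\Sigma)-f(\Sigma)=f'(\Sigma)\circ E-\tfrac12(DP+PD)+V,\qquad P=\sum_kkf_k\Sigma^{\circ k},\tag{5}$$
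where $|V_{ij}|\le C\varepsilon^2(|\Sigma_{ij}|+\varepsilon)$. Since $\sum_j|\Sigma_{ij}|\le\sqrt{n(\Sigma^2)_{ii}}\le\sqrt{n\|\Sigma\|}$, bounding row sums gives $\|V\|\prec\delta$.

For the other two terms, let $0\preceq B_k\preceq\|\Sigma\|I$. Then $\|B_kv\|^2\le\|\Sigma\|\,v^TB_kv$, and Cauchy–Schwarz over $k$ gives
$$\Big(\sum_kkf_kB_k\Big)^2\preceq\|\Sigma\|\Big(\sum_kk^2f_k\Big)\sum_kf_kB_k.\tag{6}$$
With $B_k=\Sigma^{\circ k}$, this bounds the second term of (5), uniformly in $v$:
$$|v^TDPv|\le\varepsilon\|v\|\,\|Pv\|\prec\delta\,\|v\|\,\|f(\Sigma)^{1/2}v\|.$$

For the first term, put $U=(f(\Sigma)+I)^{-1/2}$ and $D_j=\operatorname{diag}(\phi_j)$. Then $f'(\Sigma)\circ\hat\Sigma=p_l^{-1}\sum_jD_jf'(\Sigma)D_j$. Let
$$Y_j=p_l^{-1}\mathbf 1\{\|\phi_j\|_\infty\le\log n\}\,UD_jf'(\Sigma)D_jU.$$
All the indicators equal one w.h.p. Since $\|f'(\Sigma)\|\le C\|\Sigma\|$, we have $\|Y_j\|\le\delta^2\,\mathrm{polylog}\,n$. Now use (6) with $B_k=\Sigma^{\circ(k-1)}$, together with $\mathbb E\,D_j\Sigma^{\circ(k-1)}D_j=\Sigma^{\circ k}$. This gives
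$$\sum_j\mathbb EY_j^2\preceq\frac{\log^2n}{p_l}\,U\,\mathbb E\big[D_1f'(\Sigma)f'(\Sigma)D_1\big]\,U\preceq\frac{C\|\Sigma\|\log^2n}{p_l}\,Uf(\Sigma)U\preceq\delta^2\,\mathrm{polylog}\,n\cdot I.$$
By (F2), $\|U(f'(\Sigma)\circ E)U\|\prec\delta$. ∎

### B.2 Induction over the Layers

Let $\tilde K_l$ be $\hat K_l$ rescaled to have unit diagonal. Given $X^{(l-1)}$, a row of $X^{(l)}$ has the law of $(\sigma(\tau_ig_i))_{i\le n}$, where $g\sim\mathcal N(0,\tilde K_{l-1})$ and $\tau_i^2=(\hat K_{l-1})_{ii}$. The map $\tau\mapsto\sigma(\tau g_i)$ is Lipschitz into $L^2$. So A5, Lemma 1(b) and induction give
$$\max_i|\tau_i-\alpha_{l-1}|\prec n^{-1/2},\qquad\|\tilde K_{l-1}\|\prec\kappa.$$

We claim that
$$f(\tilde K_l)\approx f(K_l)\qquad\text{for every }f\in\mathcal P.\tag{7}$$
For $l=0$ the two sides are equal. For $l\ge1$, consider the unit vectors of $L^2$
$$a_i=\frac{\sigma(\tau_ig_i)}{\|\sigma(\tau_ig_i)\|_{L^2}},\qquad b_i=\frac{\sigma(\alpha_{l-1}g_i)}{\alpha_l}.$$
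Let $\Sigma$ be the Gram matrix of the $a_i$. The Gram matrix of the $b_i$ is $\Phi_l(\tilde K_{l-1})$. Lemma 5, Lemma 4 and the induction hypothesis for $f\circ\Phi_l$ give, in this order,
$$f(\tilde K_l)\approx f(\Sigma)\approx f(\Phi_l(\tilde K_{l-1}))\approx f(\Phi_l(K_{l-1}))=f(K_l).$$
This proves (7).

Finally, decompose
$$\sigma(\tau_ig_i)=\rho_l\tau_ig_i+\sum_{k\ge3}c_{l,k}h_k(g_i)+\sum_{k\ge1}e_{ik}h_k(g_i).$$
The last sum equals $\sigma(\tau_ig_i)-\sigma(\alpha_{l-1}g_i)-\rho_l(\tau_i-\alpha_{l-1})g_i$. Hence $\max_i\sum_ke_{ik}^2\prec1/n$, and the covariance matrix of this sum satisfies
$$\Big\|\sum_k\operatorname{diag}(e_{\cdot k})\,\tilde K_{l-1}^{\circ k}\operatorname{diag}(e_{\cdot k})\Big\|\le\|\tilde K_{l-1}\|\max_i\sum_ke_{ik}^2\prec\delta^2.$$
The first two terms together have covariance $\rho_l^2\hat K_{l-1}+\Psi_l(\tilde K_{l-1})$. By (4) and (7),
$$S_l\approx\rho_l^2\hat K_{l-1}+\Psi_l(\tilde K_{l-1})\approx S_l'.\qquad∎$$

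## C Proof of Theorem 2

We prove slightly more. Let the noise covariances in (2) be any deterministic positive semidefinite matrices within distance $\eta\le1/4$ of the $N_l$. We show that (3) holds with right side $C(\Delta+\eta)$. Terms of size $\delta\,\mathrm{polylog}\,n$ are at most $C\Delta$ in all three cases.

### C.1 Intermediate Models

Consider the model that is nonlinear up to layer $l$ and Gaussian afterwards. It suffices to compare the models with indices $l$ and $l-1$. If $\rho_k=0$ for some $k>l$, their outputs coincide. So assume $\rho_k\ne0$ for all $k>l$.

Condition on an $X^{(l-1)}$ for which the high probability conclusions of Appendices A and B hold. The rows of layer $l$ are then independent and tame. They have covariance $S=S_l$ in the first model and some covariance $S'$ in the second, and for all $v$
$$|v^T(S-S')v|\le\varepsilon\,v^T(S+I)v,\qquad\varepsilon=\eta+\delta\,\mathrm{polylog}\,n\le\tfrac12.\tag{8}$$

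We change the rows one at a time. Fix the index $j$ of the row being changed, and define a *base problem* as follows. Let $Z_l$ have Gaussian rows before $j$, nonlinear rows after $j$, and a zero row at $j$. For $k>l$ let $Z_k=\rho_kW^{(k)}Z_{k-1}+\Xi^{(k)}$, and put $A=Z_L/\sqrt p$. If $l=L$, we also delete row $j$ and the term $r_j$, and fix $\theta_j=0$. Let $\theta$ and $v$ be the optimal vectors of the base problem, and $\mathcal E_0$ its value.

For $l\le k\le L$ we have
$$A=D_kZ_k/\sqrt p+G_k,\qquad D_k=\rho_LW^{(L)}\cdots\rho_{k+1}W^{(k+1)},\qquad D_L=I.$$
Here $(D_k,G_k)$ is independent of $Z_l,\dots,Z_k$, and $\|D_k\|\le C$ w.h.p.

**Lemma 6.** *With high probability, the columns of $A$ have norm at most $C$ and $S\preceq C(A^TA+(\log^2n)I)$. Moreover, $\mathbb E\,v^TSv\le Cn$.*

*Proof.* The bound on the columns holds because the last layer is good. Let $\hat\Sigma_k=Z_k^TZ_k/p_k$, and let $\bar\Sigma_k$ be its expectation given the previous layer. By (2) and (8),
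$$\bar\Sigma_l\succeq S/4-I,\qquad\bar\Sigma_k\succeq\rho_k^2\hat\Sigma_{k-1}\ \ (k>l),\qquad\hat\Sigma_L=A^TA.\tag{9}$$
Applying Lemma 1(b) at each layer gives the bound on $S$.

The last claim has no logarithm, so it needs a separate argument. Let $z$ be row $i$ of $Z_k$, with covariance $\Sigma$ given the previous layer, and put $q=D_ke_i$. Let $v'$ correspond to $A-qz^T/\sqrt p$. Given the previous layer, $v'$ is independent of $z$. Hence $\mathbb E\,v'^T\Sigma v'=\mathbb E(z^Tv')^2$.

With high probability $\|q\|\le C$ and $\|z\|^2,\|\Sigma\|\le Cn$. By Lemma 2,
$$\mathbb E\,v^T\Sigma v\le4\,\mathbb E(z^Tv)^2+Cn\,\mathbb E\|v-v'\|^2\le C\,\mathbb E\big[(z^Tv)^2+n(q^T\theta)^2\big].$$
Average over $i$ and use $\mathbb E\|D_k^T\theta\|^2\le Cn$. This gives
$$\mathbb E\,v^T\bar\Sigma_kv\le C\,\mathbb E\,v^T\hat\Sigma_kv+Cn.$$
By Lemma 2, $v^T\hat\Sigma_Lv=\|Av\|^2\le Cn$. Downward induction on $k$, using (9), finishes the proof. ∎

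### C.2 Approximating the Effect of One Neuron

We treat the functions $r_{j'}$ as additional losses. Put $\tilde A=[A,\ I]$ and $u=\tilde A^T\theta$. Let $f_i$ run through the losses and then the separable penalties of the base problem. Vectors in $\mathbb R^n$ and $n\times n$ matrices are padded with zeros when needed. Define
$$B_i(w)=f_i(u_i+w)-f_i(u_i)-f_i'(u_i)w,\qquad B(w)=\sum_{i\ge1}B_i(w_i),$$
$$B_0(h)=R_0(\theta+h)-R_0(\theta)-\nabla R_0(\theta)^Th,$$
and
$$\Lambda=\operatorname{diag}(f_i''(u_i)),\qquad H_0=\nabla^2R_0(\theta),\qquad H=H_0+\tilde A\Lambda\tilde A^T,\qquad T=I-\tilde A^TH^{-1}\tilde A\Lambda.$$
Since $H\succeq\mu I$ and $H\succeq\tilde A\Lambda\tilde A^T$,
$$\|\Lambda\tilde A^TH^{-1}\|\le C,\qquad0\preceq\Lambda T\preceq MI.\tag{10}$$

For scalars $s,t$ and vectors $q,\xi$ of norm at most $C$, put $w(h)=\tilde A^Th+(s+q^Th)\xi$ and
$$\mathcal I(s,t,q,\xi)=\min_h\big\{(s+q^Th)t+B(w(h))+B_0(h)\big\}.$$
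Let $\mathcal I_2$ be the same minimum with $B$ and $B_0$ replaced by $\frac12w^T\Lambda w$ and $\frac12h^TH_0h$. Note that $t$ and $\xi$ are separate arguments. Write
$$\varrho=|s|+|t|,\qquad\omega=q^TH^{-1}q,\qquad\beta=q^TH^{-1}\tilde A\Lambda\xi,\qquad\gamma=\xi^T\Lambda T\xi.$$

**Lemma 7.**

*(a) $\mathcal I$ and $\mathcal I_2$ are bounded in absolute value by $C\varrho^2$, and are $C\varrho^2$-Lipschitz in $\xi$.*

*(b) If $|\beta|\le1/2$, then*
$$\mathcal I_2=\frac{\gamma s^2+2(1+\beta)st-\omega t^2}{2\big((1+\beta)^2+\omega\gamma\big)},$$
$$|\mathcal I-\mathcal I_2|\le C\varrho^3\big(\|\tilde A^TH^{-1}q\|_\infty+\|T\xi\|_\infty+n^{-1/2}\big).$$
*In case I the two supremum norms can be omitted.*

*Proof.* (a) The objective is at most $C\varrho^2$ at $h=0$. It is everywhere at least $-|st|-C|t|\|h\|+B(w(h))+\mu\|h\|^2/2$. So $|\mathcal I|\le C\varrho^2$, and the minimizer satisfies
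$$\|h\|^2+B(w(h))\le C\varrho^2.\tag{11}$$
At this $h$, changing $\xi$ to $\xi'$ moves $w(h)$ by at most $C\varrho\|\xi-\xi'\|$. By (F4) and (11), $B$ increases by at most $C\varrho^2\|\xi-\xi'\|$. Exchanging $\xi$ and $\xi'$ gives the Lipschitz bound. The same argument, including (11), applies to $\mathcal I_2$.

(b) Put
$$z=\frac{(1+\beta)s-\omega t}{(1+\beta)^2+\omega\gamma},\qquad\zeta=-\frac{(1+\beta)t+\gamma s}{(1+\beta)^2+\omega\gamma},\qquad h_*=\zeta H^{-1}q-zH^{-1}\tilde A\Lambda\xi.$$
Then $s+q^Th_*=z$, and
$$w_*:=w(h_*)=\zeta\tilde A^TH^{-1}q+zT\xi.$$
The gradient of the quadratic objective at $h_*$ is $((1+\beta)\zeta+t+\gamma z)q=0$. Hence $\mathcal I_2=zt+\frac12(\omega\zeta^2+\gamma z^2)$, which is the stated formula.

By A1 and (11), replacing $B_0$ by its quadratic part costs at most $C\varrho^3/\sqrt n$ at either minimizer. This settles case I, where $B$ is quadratic.

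In general, let $r=\|w_*\|_\infty$. Since $|z|,|\zeta|\le C\varrho$, it remains to show that $B$ contributes an error of at most $Cr\varrho^2$. By (a) we may assume $e^{2Mr}\le2$. Admissibility gives
$$e^{-M|w|}\Lambda_{ii}\le B_i''(w)\le e^{M|w|}\Lambda_{ii}.$$
Evaluating the objective at $h_*$ yields $\mathcal I\le\mathcal I_2+Cr\varrho^2+C\varrho^3/\sqrt n$.

For the lower bound, note that $\pm B_i'(\pm2r)\ge\Lambda_{ii}r$. So the convex function $w\mapsto B_i(w)-\Lambda_{ii}w_{*i}w$ attains its minimum on $[-2r,2r]$. On that interval $B_i(w)\ge\frac12e^{-2Mr}\Lambda_{ii}w^2$. It follows that, for every vector $w$,
$$B(w)\ge w_*^T\Lambda w-\tfrac12e^{2Mr}w_*^T\Lambda w_*.$$
The convex function $(s+q^Th)t+w_*^T\Lambda w(h)+\frac12h^TH_0h$ has zero gradient at $h_*$. Its minimum is therefore $\mathcal I_2+\frac12w_*^T\Lambda w_*$. Since $w_*^T\Lambda w_*\le C\varrho^2$, we obtain $\mathcal I\ge\mathcal I_2-Cr\varrho^2-C\varrho^3/\sqrt n$. ∎

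From now on, let $q=D_le_j$ if $l<L$, and $q=0$ if $l=L$. For $l<L$, the base problem does not involve column $j$ of $W^{(l+1)}$, because row $j$ of $Z_l$ is zero. Given $A$ and $D_{l+1}$, the vector $q$ is therefore centered Gaussian, with covariance at most $(C/n)I$ w.h.p. Consequently,
$$\|\tilde A^TH^{-1}q\|_\infty\prec n^{-1/2},\qquad|q^T\theta|\prec1,\qquad\mathbb E(q^T\theta)^2\le C.\tag{12}$$

Let $\phi$ be the row to be inserted, of either type. It is independent of $(A,q)$ and has covariance $\Sigma\in\{S,S'\}$. Put $\xi=\phi/\sqrt p$ and $\gamma_\Sigma=\operatorname{tr}(\Lambda T\Sigma)/p$.

**Lemma 8.** *With high probability, simultaneously for all $s,t$ with $\varrho\le\sqrt\kappa\,\mathrm{polylog}\,n$,*
$$\Big|\mathcal I(s,t,q,\xi)-\frac{\gamma_\Sigma s^2+2st-\omega t^2}{2(1+\omega\gamma_\Sigma)}\Big|\le C\Delta\varrho^2.$$

*Proof.* By (10) and Lemma 1(a), $|\beta|\prec\delta$ and $|\gamma-\gamma_\Sigma|\prec\delta$. So the claim holds with $\mathcal I_2$ in place of $\mathcal I$. Since $\varrho/\sqrt n\prec\delta$, Lemma 7(b) settles case I.

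*The rate $\kappa/\sqrt n$.* Let $\tilde a_i$ be the columns of $\tilde A$, and let $\Lambda_\ell$ be the upper left $n\times n$ block of $\Lambda$. Then $(T\xi)_i=b_i^T\xi$, where
$$b_i=e_i-\Lambda_\ell A^TH^{-1}\tilde a_i\in\mathbb R^n$$
and $e_i=0$ for $i>n$. By (10), $\|b_i\|\le C$ w.h.p. Lemma 1(a) gives $\|T\xi\|_\infty\prec\delta$. By (12) and Lemma 7(b),
$$|\mathcal I-\mathcal I_2|\prec\delta\varrho^3\prec(\kappa/\sqrt n)\,\varrho^2.$$

*The logarithmic rate.* Since $A\Lambda_\ell A^T=H-\nabla^2R(\theta)$, we also have $\|Ab_i\|\le C$ w.h.p. Lemma 6 and (8) then give
$$b_i^T\Sigma b_i\prec1.\tag{13}$$
Let $m=\lfloor\log(1/\delta)/(2\log\log n)\rfloor$. Then $(\log n)^m\le\delta^{-1/2}$, and $m\ge C_0/2-1$ is large. Let $\xi^\circ$ be the orthogonal projection of $\xi$ onto polynomials of degree at most $m$ in the underlying Gaussian vector. Projection does not increase variances. By (13) and (F3),
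$$\|T\xi^\circ\|_\infty\prec(\log n)^mn^{-1/2},\qquad\text{so}\qquad\varrho\,\|T\xi^\circ\|_\infty\prec\delta^{1/2}.$$

Next we show that $\|\xi-\xi^\circ\|\le C/m$ w.h.p. For a Gaussian row, $\xi^\circ=\xi$. For a nonlinear row,
$$\sqrt p\,(\xi-\xi^\circ)_i=\sigma(\tau_ig_i)-P_i(g_i),$$
where $P_i$ is the Hermite truncation at degree $m$. Boundedness of $\sigma''$ gives $\mathbb E\|\xi-\xi^\circ\|^2\le C/m^2$, and boundedness of $\sigma'$ gives $\|P_i'\|_{L^2}\le C$. As a function of the standard Gaussian vector, $\|\xi-\xi^\circ\|$ has gradient of norm at most
$$\big(\|\tilde K_{l-1}\|/p\big)^{1/2}\Big(C+\max_i|P_i'(g_i)|\Big).$$
By both parts of (F3) with $k=\log^2n$, its deviation from its mean is $\prec\delta(\log n)^m\le\delta^{1/2}$. Since $\delta^{1/2}\,\mathrm{polylog}\,n\le\delta^{1/4}\le C/m$, the bound on $\|\xi-\xi^\circ\|$ follows.

In particular, $|\beta|\le1/2$ also holds at $\xi^\circ$. Apply Lemma 7(b) at $\xi^\circ$, and use Lemma 7(a) to pass between $\xi$ and $\xi^\circ$ in both $\mathcal I$ and $\mathcal I_2$. This gives
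$$|\mathcal I-\mathcal I_2|\le\frac{C\varrho^2}{m}\le C\varrho^2\,\frac{\log\log n}{\log(n/\kappa)}.\qquad∎$$

### C.3 Bounding the Increments

Let $\mathcal E$ be the training error after $\phi$ is inserted, and let $t=v^T\xi$. Write $\mathbb E_\phi$ for expectation over $\phi$ alone, and put $V=1+v^TSv/p$. Lemmas 1, 2 and 6 give
$$|t|\prec\sqrt\kappa,\qquad\mathbb E_\phi t=0,\qquad\mathbb E_\phi t^2=v^T\Sigma v/p\le CV,\qquad\mathbb EV\le C.\tag{14}$$
By (8) and (10),
$$|\gamma_S-\gamma_{S'}|\le C\varepsilon,\qquad|v^T(S-S')v|/p\le C\varepsilon V.\tag{15}$$

**Inner layers.** Let $l<L$ and $s=q^T\theta$. The new feature matrix is $A+q\xi^T$. Expand the objective at $\theta+h$ and use $Av+\nabla R(\theta)=0$. This gives the exact identity
$$n(\mathcal E-\mathcal E_0)=\mathcal I(s,t,q,\xi).$$
Taylor's formula for $\psi$ has remainder $O(\varrho^4/n^2)$, and $\varrho^2/n\prec\delta^2$. By Lemma 8, (12) and (14),
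$$\mathbb E\psi(\mathcal E)=\mathbb E\psi(\mathcal E_0)+\frac1n\,\mathbb E\Big[\psi'(\mathcal E_0)\,\frac{\gamma_\Sigma s^2-\omega\,v^T\Sigma v/p}{2(1+\omega\gamma_\Sigma)}\Big]+O\Big(\frac\Delta n\Big).$$
By (15), the values for the two types of row differ by at most $C(\Delta+\varepsilon)/n$.

**The last layer.** Let $l=L$. Let $z$ denote the new coordinate, and let $h$ range over the other coordinates. The same expansion gives
$$n(\mathcal E-\mathcal E_0)=\min_{z,h}\Big\{r_j(z)+zt+B(\tilde A^Th+z\xi)+B_0(h)+\big[R_0(\theta+h+ze_j)-R_0(\theta+h)\big]\Big\}.$$
Let $\nu=\partial_j^2R_0(\theta)\in[\mu,M]$. Since $R_0$ is even in coordinate $j$, the bracket is at least $\mu z^2/2$, and it equals
$$\nu z^2/2+O\big(z^2(|z|+\|h\|)/\sqrt n\big).$$
Comparison with $(z,h)=0$ shows that the minimizer has $|z|+\|h\|\le C(1+|t|)$. The same is true after the bracket is replaced by $\nu z^2/2$. So this replacement costs at most $C(1+|t|)^3/\sqrt n$.

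After the replacement, the minimum over $h$ is $\mathcal I(z,0,0,\xi)$. By Lemma 8, w.h.p.
$$n(\mathcal E-\mathcal E_0)=J_{\gamma_\Sigma}(t)+O\big(\Delta(1+t^2)\big),\qquad J_\gamma(t)=\min_z\Big\{r_j(z)+\frac{\nu+\gamma}2z^2+zt\Big\}.$$
As before,
$$\mathbb E\psi(\mathcal E)=\mathbb E\psi(\mathcal E_0)+\frac1n\,\mathbb E\big[\psi'(\mathcal E_0)\,\mathbb E_\phi J_{\gamma_\Sigma}(t)\big]+O\Big(\frac\Delta n\Big).$$
The derivative $J_\gamma'(t)$ is the minimizing $z$. It is $(1/\mu)$-Lipschitz and bounded by $C(1+|t|)$. Also $|J_\gamma(t)-J_{\gamma'}(t)|\le C|\gamma-\gamma'|(1+t^2)$.

In cases I and II, $J_\gamma$ is a quadratic polynomial with bounded coefficients. By (14) and (15), the two values of $\mathbb E_\phi J_{\gamma_\Sigma}(t)$ differ by at most $C\varepsilon V$.

In case III we have $\|v\|_\infty\le M$. For a nonlinear row, $t=p^{-1/2}v^T\sigma(\hat K_{l-1}^{1/2}w)$ with $w$ standard Gaussian. Its Hessian in $w$ has norm at most
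$$C\|\hat K_{l-1}\|\,\|v\|_\infty/\sqrt p\le C\Delta.$$
By Lemma 3, replacing $t$ by a centered Gaussian of the same variance changes $\mathbb E_\phi J_\gamma(t)$ by at most $C\Delta V$. For the Gaussian row, $t$ is already Gaussian. Since $|J_\gamma''|\le1/\mu$, the expectation of $J_\gamma$ under a centered Gaussian law is Lipschitz in the variance. By (15), the two values differ by at most $C(\Delta+\varepsilon)V$.

Thus, in every case, changing one row changes $\mathbb E\psi(\mathcal E)$ by at most $C(\Delta+\eta)/n$. Summing over the $O(n)$ rows of each of the $L$ layers proves the theorem. ∎

### C.4 Proof of Corollaries 1 and 2

We have $N_l=\sum_{k\ge3}f_kK^{\circ k}$ with $f_k\ge0$ and $\sum f_k=\Psi_l(1)$. Also $K^{\circ k}-I=(K^{\circ3}-I)\circ K^{\circ(k-3)}$. By (F1),
$$\|N_l-\Psi_l(1)I\|\le\Psi_l(1)\,\|K^{\circ3}-I\|.$$
Corollary 1 follows from the bound just proved, with $\eta=C\|K^{\circ3}-I\|$. It is trivial when $\eta>1/4$.

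For Corollary 2, let $f$ be nonnegative, convex and $M$-Lipschitz. Let $\pi_b$ be the logistic density of scale $b$, which satisfies $\pi_b\le1/(4b)$ and $|\pi_b'|\le\pi_b/b$. The distributional second derivative of $f$ is a positive measure of mass at most $2M$. Hence $f_b=f*\pi_b$ is $M$-Lipschitz and
$$0\le f_b''\le\frac M{2b},\qquad|f_b'''|\le\frac{f_b''}b,\qquad|f_b-f|\le2Mb.$$
Smoothing all $\ell_i$ and $r_j$ in this way changes $\mathcal E_{train}$ by at most $Cb$. Apply Theorem 2 for fixed $b$, let $n\to\infty$, and then let $b\to0$. ∎

## D Proof of Theorem 3

Work in either model. Let $A=Z/\sqrt p$ have columns $a_1,\dots,a_{2n}$, split into $A_{tr}$ and $A_{te}$. Let $F$ be the training objective in braces in (1), with minimizer $\theta$. Let $G$ be the sum of the test losses, so that $\mathcal E_{gen}=G(\theta)/n$. Let $v_{te}$ be the vector of derivatives of the test losses at $\theta$.

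Put $\chi=1$ in the strongly convex case and $\chi=\kappa$ in the Lipschitz case. We claim that, uniformly in $h$,
$$\|A_{te}^Th\|^2\prec\chi\,\big(F(\theta+h)-F(\theta)\big),\qquad\|v_{te}\|^2\prec n.\tag{16}$$
In the Lipschitz case this follows from $\|A\|^2\prec\kappa$ and strong convexity of $R$.

In the strongly convex case, condition on $A$, whose columns have norm at most $C$ w.h.p. Put $U=(AA^T+(\log^2n)I)^{-1/2}$. The matrix $U(A_{te}A_{te}^T-A_{tr}A_{tr}^T)U$ is the sum of the matrices $U(a_ia_i^T-a_{n+i}a_{n+i}^T)U$ with independent random signs. By (F2) with $b=b'=C/\log^2n$, its norm is at most $1/2$ w.h.p. Therefore
$$A_{te}A_{te}^T\preceq3A_{tr}A_{tr}^T+(\log^2n)I.$$
Since $F(\theta+h)-F(\theta)\ge\frac\mu2(\|h\|^2+\|A_{tr}^Th\|^2)$, the first part of (16) follows. Taking $h=-\theta$ gives $\|A_{te}^T\theta\|^2\prec n$. With A2 and (F4), this gives the second part.

By convexity, $G(\theta+h)\ge G(\theta)-\|v_{te}\|\,\|A_{te}^Th\|$. So (16) gives, for $0<\lambda\le1$,
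$$0\le\lambda G(\theta)-\big[\min(F+\lambda G)-\min F\big]\prec\lambda^2\chi n.$$
Given the split, both minima are problems of the form (1) on $2n$ points. The test points have losses $\lambda\ell_i$ in the first and $0$ in the second. Apply Theorem 2 to both with $\psi(x)=x$. The expected generalization errors of the two models then differ by at most $C\Delta/\lambda+\lambda\chi\,\mathrm{polylog}\,n$. Take $\lambda=\sqrt{\Delta/\chi}$. ∎

For Corollary 3, apply (F2) to the matrices $x_ix_i^T/d$. This gives $\kappa\prec1+n/d_*$. Now condition on the data and use Theorem 3 in case I. ∎

## E Proof of Theorem 4

### E.1 Proof of Part 1

Choose points of norm $\sqrt d$ with $K=(1-a)I+a\mathbf 1\mathbf 1^T$, so that $\kappa\le an+1$. Let $\ell_i(u)=\frac12(u-y_i)^2$ with $y\in\{\pm1\}^n$, and let $R(\theta)=\frac12\|\theta\|^2$. Then
$$\mathcal E_{train}(Z)=\frac1{2n}\,y^T(I+Z^TZ/n)^{-1}y.$$
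Its average over all $y$ is $\frac1{2n}\operatorname{tr}(I+Z^TZ/n)^{-1}$. It suffices to prove a gap for this average, since some deterministic $y$ then has at least the same gap.

In both models, row $j$ of $Z$ is a multiple of $\mathbf 1$ plus a vector $\zeta_j$. Conditionally on a scalar random variable, the entries of $\zeta_j$ are i.i.d. and centered, with some variance $\nu_j$ and bounded fourth moments. In the network, $\nu_j=\nu(b_j)$, where the $b_j$ are i.i.d. standard Gaussian and
$$\nu(b)=\operatorname{Var}_g\tanh\big(\sqrt a\,b+\sqrt{1-a}\,g\big).$$
The Gaussian model has the same row covariance, so there $\nu_j=\mathbb E\nu(b_1)$. The function $\nu$ is continuous and positive, and tends to zero at infinity. Hence $\nu(b_1)$ is not constant.

Removing the multiples of $\mathbf 1$ is a rank-one change of $Z$. It changes the normalized trace by $O(1/n)$. Let $Q=(I+\sum_j\zeta_j\zeta_j^T/n)^{-1}$ and $m_n=\operatorname{tr}Q/n$, and let $Q_j$ be $Q$ without the $j$th term. The Sherman–Morrison formula gives
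$$1-m_n=\frac1n\sum_j\frac{\zeta_j^TQ_j\zeta_j/n}{1+\zeta_j^TQ_j\zeta_j/n}.$$
Since $\|Q_j\|\le1$ and $|\operatorname{tr}Q_j-\operatorname{tr}Q|\le1$, we have $\mathbb E(\zeta_j^TQ_j\zeta_j/n-\nu_jm_n)^2\le C/n$. By the law of large numbers, uniformly over $m\in[0,1]$, $m_n$ converges in probability to the unique root in $(0,1)$ of
$$1-m=\mathbb E\,\frac{\nu_1m}{1+\nu_1m}.$$
By the strict form of Jensen's inequality, the right side is smaller for the network than for the Gaussian model. The root is therefore strictly larger for the network. ∎

### E.2 Proof of Part 2

Let $k=\lceil a\sqrt n\rceil$ and $a_n=k/\sqrt n$. Take $k$ copies of one point of norm $\sqrt d$. Let the other points have the same norm and be orthogonal to it and to each other. Then $\kappa=k$.

Give the copies the loss $(\sqrt n-u)_+$ and the other points the zero loss, so that $\sum_i\ell_i(0)=a_nn$. Let $R(\theta)=\frac12\|\theta\|^2+a_n\|\theta\|_1$. In both models the copies share one feature vector $z$, and the objective is
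$$a_n(n-z^T\theta)_++\tfrac12\|\theta\|^2+a_n\|\theta\|_1.$$
In the network $\|z\|_\infty\le1$. The minimum is then attained at $\theta=0$, and $\mathcal E_{train}=a_n$.

In the Gaussian model the $z_j$ are i.i.d. $\mathcal N(0,\alpha_1^2)$ with $\alpha_1<1$. Take $\theta_j=a\,\mathbf 1\{z_j>2\}$. With probability tending to one, $z^T\theta\le\|z\|_1\le n$. On this event the objective is at most
$$a_nn-\tfrac12a^2\,\#\{j:z_j>2\}.$$
Since $\mathcal E_{train}\le a_n$ always, the gap is asymptotically at least $\frac12a^2\Pr(\alpha_1g>2)>0$.

Finally, smooth the losses and the absolute values as in Section C.4, at a sufficiently small fixed scale. The resulting problems satisfy A1–A5, belong to case III, and retain a positive gap. ∎
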